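\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\Hmin}{H_{\min}}

\title{Retempered Bayes attains the exact minimax constant\\ over intrinsic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
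Second-order regret bounds time a run by the spread of its losses under the learner's own weights.
Against comparators within relative entropy $\Gamma$ of the prior, the best known anytime bounds multiply the square root of this clock by $2\sqrt\Gamma$.
We lower that coefficient for every prior and every budget.
For the uniform prior we prove that no learner can lower it further, whatever the number of experts $K$.
The optimal coefficient comes from the equation $hh''=1/(x(1-x))$, and against the best expert its square is $4\log(K/2)+o(1)$.
It is attained by exponential weights with a new temperature schedule.
Both directions follow from one curvature condition, which characterizes all the ways a regret coefficient can depend on the comparator.
The characterization also shows that every dimension-free bound dominates $a+\KL/a$ for some $a>0$, and that a bound proportional to $\sqrt{1+\KL}$ for all comparators costs exactly a factor $(1+o(1))(\log K)^{1/4}$.
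\end{abstract}

\section{Introduction}

A learner that aggregates experts should pay little for a round on which the experts it trusts agree.
Second-order regret bounds express this by replacing the number of rounds with a clock that advances only when those experts disagree.
This paper determines how much regret must be paid on that clock.

In each round the learner commits to weights $p_t\in\Delta([K])$ and then sees a loss vector $c_t\in\R^K$.
Its regret to a comparator $\rho\in\Delta([K])$ is $R_T(\rho):=\sum_{t\le T}\ip{p_t-\rho}{c_t}$.
Given a prior $\pi$, the \emph{prior-retempered update} plays
\begin{equation}\label{eq:ret}
p_t(i)\propto\pi(i)\exp\Bigl(-\eta_t\sum_{s<t}c_s(i)\Bigr)
\end{equation}
at a temperature, or learning rate, $\eta_t>0$.
Balsubramani \cite{B26} decomposes the regret of this update exactly, in terms of the \emph{intrinsic time}
\begin{equation}\label{eq:Q}
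V_T:=\sum_{t\le T}Q_t,
\qquad
Q_t:=\eta_t^{-2}\log\E_{i\sim p_t}\exp\bigl(\eta_t(\ip{p_t}{c_t}-c_t(i))\bigr).
\end{equation}
The main guarantee drawn from that decomposition is that a square-root schedule achieves
\begin{equation}\label{eq:old}
R_T(\rho)\le 2\sqrt\Gamma\,\sqrt{2V_T}+\Gamma+\max_{t\le T}Q_t
\qquad\text{whenever }\KL(\rho\|\pi)\le\Gamma.
\end{equation}
At small temperatures $2V_T$ is close to the played variance $U_T:=\sum_{t\le T}\Var_{i\sim p_t}(c_t(i))$.
For that clock the best bound we know is the one for AdaHedge \cite{AdaHedge}, which has the same coefficient: its regret to the best expert is at most $2\sqrt{\log K}\sqrt{U_T}+\frac43\log K+2$ on losses in $[0,1]$.
A learner told the final reading of the clock can reach the coefficient $\sqrt{2\Gamma}$.
These results leave the optimal anytime coefficient undetermined.

\subsection{The optimal coefficient}

Let $\alpha:=\min_i\pi(i)>0$ and $L:=\log(1/\alpha)$, the largest value of $\KL(\cdot\|\pi)$.
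For $a>0$ let $h_a$ solve
\begin{equation}\label{eq:ode}
h_a(x)\,h_a''(x)=\frac1{x(1-x)},
\qquad h_a(\alpha)=a,\qquad h_a'(\alpha)=0.
\end{equation}
The binary relative entropy $k(x):=\kl(x\|\alpha)$ increases from $0$ to $L$ on $[\alpha,1]$.
For $0\le s\le L$ and $0<\Gamma\le L$ put
\begin{equation}\label{eq:phi}
\phi_a(s):=h_a\bigl(k^{-1}(s)\bigr),
\qquad
\Lambda_\alpha(\Gamma):=\min_{a>0}\phi_a(\Gamma).
\end{equation}
We give a schedule for \eqref{eq:ret} under which, at every time and on every sequence of losses in $[0,1]^K$,
\begin{equation}\label{eq:new}
R_T(\rho)\le\Lambda_\alpha(\Gamma)\sqrt{\min\{2V_T,U_T\}}+O\bigl(1+\sqrt{\Gamma L}\bigr)
\qquad\text{whenever }\KL(\rho\|\pi)\le\Gamma.
\end{equation}
Always $\Lambda_\alpha(\Gamma)<2\sqrt\Gamma$.
For the uniform prior, every $K\ge2$ and every $\Gamma$, no learner has a smaller coefficient on either clock, even with an arbitrarily large additive constant.

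\subsection{The common mechanism: curvature in the comparator}

Suppose a learner promises regret about $H(\rho)\sqrt{U_T}$ to each comparator $\rho$.
For smooth $H$ the decisive condition is
\begin{equation}\label{eq:curv}
H(\rho)\,\nabla^2H(\rho)\succeq\nabla^2\KL(\rho\|\pi)
\end{equation}
along directions tangent to the simplex.
If it holds, the promise is kept by playing, on each round, the comparator with the largest ratio of regret to $H$.
Conversely, the tightest promise that any learner keeps must satisfy it.
Designing an optimal learner thus reduces to finding a small solution of \eqref{eq:curv}.
Under the uniform prior, the binding directions are the $K$ segments from the prior to the vertices, and on those segments equality in \eqref{eq:curv} is equation \eqref{eq:ode}.

\subsection{Contributions}

\paragraph{A sharper schedule for the same update.}
Theorem~\ref{thm:upper} proves \eqref{eq:new} with explicit constants.
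The schedule needs neither the horizon nor the range of the losses.

\paragraph{A characterization of attainable regret.}
Theorem~\ref{thm:char} shows that a comparator-dependent coefficient is attainable if and only if it dominates a solution of \eqref{eq:curv}, suitably read for nonsmooth functions.

\paragraph{The exact frontier for every number of experts.}
Under the uniform prior, a coefficient $f(\KL(\rho\|\pi))$ is attainable if and only if $f\ge\phi_a$ for some $a$ (Theorem~\ref{thm:frontier}).
Hence $\Lambda_{1/K}(\Gamma)$ is the minimax coefficient.

\paragraph{The price of simultaneous adaptation.}
The scaling-time question \cite{F16} asks for a square-root dependence on comparator complexity, at all complexities at once.
For the played variance this is known to be impossible \cite{MZ21}.
Corollaries~\ref{cor:dimfree} and~\ref{cor:price} determine what can be had in its place.

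\paragraph{Guide to the paper.}
Section~\ref{sec:core} analyzes one round, Section~\ref{sec:sched} derives the schedule, and Section~\ref{sec:lower} gives the converses.
Section~\ref{sec:related} discusses earlier results and the techniques we borrow.
All proofs are in Appendix~\ref{app:proofs}.

Throughout, $K\ge2$, the prior is strictly positive, and logarithms are natural.
We abbreviate $I(\rho):=\KL(\rho\|\pi)$ and $\cB_\Gamma:=\{\rho:I(\rho)\le\Gamma\}$ for $0<\Gamma\le L$, so that $\cB_L$ is the whole simplex.
Total variation is $\TV(p,q):=\frac12\|p-q\|_1$, and the range of a vector is its largest entry minus its smallest.
For distinct $\rho_0,\rho_1$ and $u\in(0,1)$ we write
\[
\rho_u:=(1-u)\rho_0+u\rho_1,
\qquad
F_u:=\frac{d^2}{du^2}I(\rho_u)=\sum_{i:\rho_u(i)>0}\frac{(\rho_1(i)-\rho_0(i))^2}{\rho_u(i)}.
\]

\section{Core identities}\label{sec:core}

\subsection{Clocks and regret profiles}

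A \emph{learner} is any map from past losses to a pair $(p_t,\eta_t)\in\Delta([K])\times(0,\infty)$.
Its weights need not have the form \eqref{eq:ret}; in that case $\eta_t$ serves only to define $Q_t$.
Fix one of the two increments
\[
z_t:=2Q_t
\qquad\text{or}\qquad
z_t:=\sigma_t^2:=\Var_{i\sim p_t}(c_t(i)),
\]
and let $Z_T:=\sum_{t\le T}z_t$.
Every statement below holds for both choices.

The \emph{regret profile} of a learner is
\begin{equation}\label{eq:profile}
g(\rho):=\inf\Bigl\{v\ge0:\ \sup\bigl(R_T(\rho)-v\sqrt{Z_T}\bigr)<\infty\Bigr\}\in[0,\infty],
\end{equation}
where the supremum is over all $T$ and all loss sequences in $[0,1]^K$.
This is the best leading coefficient the learner can claim against $\rho$.
It ignores additive constants, including ones that depend on $K$.
Since $R_T(\rho)$ is affine in $\rho$, the profile is convex.
A function $f:\cB_\Gamma\to[0,\infty)$ is \emph{attainable} if some learner has $g\le f$ on $\cB_\Gamma$.

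Call $H:\cB_\Gamma\to(0,\infty)$ \emph{admissible} if it is continuous and convex and, for all $\rho_0,\rho_1\in\cB_\Gamma$,
\begin{equation}\label{eq:adm}
u\longmapsto\max\{H(\rho_0),H(\rho_1)\}\,H(\rho_u)-I(\rho_u)
\quad\text{is convex on }[0,1].
\end{equation}
This is the derivative-free form of \eqref{eq:curv}.
We write $\Hmin$ and $\Hmax$ for the extreme values of $H$ on $\cB_\Gamma$.

\subsection{The ratio rule and its one-step balance}

For an admissible $H$, the \emph{ratio rule} sets
\begin{equation}\label{eq:rule}
N_t:=\max_{\rho\in\cB_\Gamma}\frac{R_t(\rho)}{H(\rho)},
\qquad
p_{t+1}\in\operatorname*{arg\,max}_{\rho\in\cB_\Gamma}\frac{R_t(\rho)}{H(\rho)}.
\end{equation}
Since $R_t(p_t)=R_{t-1}(p_t)$, the sequence $N_t$ is nondecreasing from $N_0=0$.
While $N_t=0$ the rule plays $\pi$, which is then a maximizer, with $\eta_{t+1}=1$.
Afterwards it may announce any temperature $\eta_{t+1}\le\Hmax/N_t$.

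\begin{theorem}[One-step balance]\label{thm:balance}
Under the ratio rule, let $G_t(\rho):=N_tH(\rho)-R_t(\rho)\ge0$ and $d_t:=N_t-N_{t-1}$.
Then
\begin{equation}\label{eq:balance}
H(p_{t+1})\,d_t=\ip{p_t-p_{t+1}}{c_t}-G_{t-1}(p_{t+1}).
\end{equation}
If $N_{t-1}>0$, then for every $\rho\in\cB_\Gamma$,
\begin{equation}\label{eq:gap}
G_{t-1}(\rho)\ge\frac{N_{t-1}\,\KL(\rho\|p_t)}{\max\{H(\rho),H(p_t)\}}.
\end{equation}
\end{theorem}

A comparator that overtakes the current maximizer must first make up a deficit proportional to its relative entropy from $p_t$.
This limits how fast the ratio can grow.

\begin{corollary}[Growth of the ratio]\label{cor:growth}
Suppose $c_t$ has range at most $b$, and let $M_t:=\max\{H(p_t),H(p_{t+1})\}$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $0\le d_t\le b/\Hmin$.
\item If $N_{t-1}>0$, then $\KL(p_{t+1}\|p_t)\le M_t^2b^2/(2N_{t-1}^2)$.
\item If $N_{t-1}>\Hmax b$, then $2d_t\,(N_{t-1}-\Hmax b)\,H(p_{t+1})/M_t\le z_t$.
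\end{enumerate}
\end{corollary}

When $N_{t-1}$ is large, part (ii) forces $H(p_{t+1})/M_t$ close to one.
Part (iii) then says that $N_t^2$ advances no faster than the clock, to leading order.

\section{Schedules and intrinsic time}\label{sec:sched}

\subsection{The extremal profile}

The affine function $a+I/a$ is admissible, and at $a=\sqrt\Gamma$ its maximum over $\cB_\Gamma$ is the coefficient $2\sqrt\Gamma$ of \eqref{eq:old}.
It satisfies \eqref{eq:curv} with equality only at the prior, so there is room to bend it downward.
The amount of room depends on how much the log-likelihood ratio can vary at a given relative entropy.

\begin{lemma}[Variance of the log-likelihood ratio]\label{lem:varent}
Define $\nu$ on $(0,L)$ by $\nu(k(x)):=k'(x)^2/k''(x)$.
If $0<I(\rho)<L$, then
\[
\Var_{i\sim\rho}\Bigl(\log\frac{\rho(i)}{\pi(i)}\Bigr)\le\nu(I(\rho)).
\]
For every $\rho$, the same variance is at most $(L+2)\,I(\rho)$.
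\end{lemma}

The first bound is an equality on the segment from $\pi$ to the point mass on a least likely expert.
The curvature condition therefore needs checking only on that segment.

\begin{proposition}[Admissibility of the extremal profile]\label{prop:adm}
For every $a>0$, the solution of \eqref{eq:ode} exists on $[\alpha,1)$ and extends continuously to $1$.
The function $\phi_a$ is concave, with $\phi_a(0)=a$ and $1/\phi_a\le\phi_a'\le1/a$ on $[0,L)$.
The function $H=\phi_a\circ I$ is admissible on every $\cB_\Gamma$.
\end{proposition}

\begin{proposition}[Size of the coefficient]\label{prop:size}
Let $0<s\le L$ and $A:=\phi_a(s)$. Then
\begin{equation}\label{eq:size}
s-k^{-1}(s)\log\frac Aa\le a(A-a)<s,
\qquad
s\log\frac Aa\le A^2,
\qquad
s<A^2.
\end{equation}
The minimum in \eqref{eq:phi} is attained, every minimizer satisfies $a\ge e^{-4}\Lambda_\alpha(\Gamma)$, and
\begin{equation}\label{eq:Lambda}
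4\Gamma-\frac{16(\Gamma+\log2)}L\le\Lambda_\alpha(\Gamma)^2<4\Gamma.
\end{equation}
As $K\to\infty$, we have $\Lambda_{1/K}(\log K)^2=4\log(K/2)+o(1)$.
\end{proposition}

\subsection{The sharpened second-order bound}

\begin{theorem}[Second-order bound with the extremal coefficient]\label{thm:upper}
Fix $a>0$ and $0<\Gamma\le L$, and run the ratio rule with $H=\phi_a\circ I$ on $\cB_\Gamma$.
Its weights have the prior-retempered form \eqref{eq:ret}, at predictable temperatures that the rule is allowed to announce.
Let $Q_t$ be measured at those temperatures, and let $b_T$ be the largest range among $c_1,\dots,c_T$.
Then for every sequence in $\R^K$, every $T$ and every $\rho\in\cB_\Gamma$,
\begin{equation}\label{eq:upper}
R_T(\rho)\le\phi_a\bigl(\KL(\rho\|\pi)\bigr)\Bigl(\sqrt{\min\{2V_T,U_T\}}+\kappa\,b_T\Bigr),
\qquad
\kappa:=\phi_a(\Gamma)+\frac{1+\sqrt{\Gamma(L+2)}}a.
\end{equation}
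In particular, if $a$ minimizes $\phi_a(\Gamma)$, then
\begin{equation}\label{eq:upper-opt}
R_T(\rho)\le\Lambda_\alpha(\Gamma)\sqrt{\min\{2V_T,U_T\}}
+\Bigl(4\Gamma+e^4\bigl(1+\sqrt{\Gamma(L+2)}\bigr)\Bigr)b_T.
\end{equation}
\end{theorem}

Because the maximizer lies on the curve \eqref{eq:ret}, each round requires only a search over one temperature.
The schedule picks the posterior in $\cB_\Gamma$ against which the learner has so far done worst, relative to the allowance $\phi_a$.
The exact decomposition of \cite{B26} holds for all predictable schedules, so it describes this one as well.

The factor $e^4$ comes from a crude bound on the minimizer.
For $\Gamma=L$, the simpler choice $a=\sqrt L$ already has coefficient below $2\sqrt L$, and its additive term in \eqref{eq:upper} is at most $(6L+4)b_T$.

\section{The comparator layer and matching lower bounds}\label{sec:lower}

\subsection{Curvature is necessary}

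\begin{theorem}[Curvature of every regret profile]\label{thm:curv}
Let $g$ be the profile of any learner, and suppose it is finite at distinct points $\rho_0,\rho_1$.
Then
\begin{equation}\label{eq:curv-ae}
g(\rho_u)\,\frac{d^2}{du^2}g(\rho_u)\ge F_u
\qquad\text{for almost every }u\in(0,1).
\end{equation}
Moreover $g(\rho_0)\ge\lim_{u\downarrow0}g(\rho_u)>0$.
\end{theorem}

In the proof the adversary tracks a ratio like the one in \eqref{eq:rule}.
If the profile is too flat somewhere, she first replays a history on which it is nearly tight there.
She then makes the squared ratio outrun the clock on every later round, which the profile forbids.

\begin{theorem}[Characterization of attainable profiles]\label{thm:char}
A function $f:\Delta([K])\to[0,\infty)$ is attainable if and only if $f\ge H$ for some admissible $H$ on $\Delta([K])$.
In that case the ratio rule for $H$ attains it.
\end{theorem}

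\subsection{The exact frontier under the uniform prior}

\begin{theorem}[Minimax coefficient and frontier]\label{thm:frontier}
Let $\pi$ be uniform on $K\ge2$ experts and let $0<\Gamma\le\log K$.
Suppose a learner has a finite profile on $\cB_\Gamma$, and set $a:=g(\pi)$.
Then $a>0$, and for each $s\in[0,\Gamma]$ some $\rho$ with $I(\rho)=s$ has $g(\rho)\ge\phi_a(s)$.
Consequently, for $f:[0,\Gamma]\to[0,\infty)$, the function $f\circ I$ is attainable if and only if $f\ge\phi_a$ on $[0,\Gamma]$ for some $a>0$, and
\begin{equation}\label{eq:minimax}
\min_{\textup{learners}}\ \sup_{\rho\in\cB_\Gamma}g(\rho)=\Lambda_{1/K}(\Gamma).
\end{equation}
\end{theorem}

Thus a learner's coefficient against the prior fixes a lower bound at every other complexity.
Theorem~\ref{thm:upper} meets all of these lower bounds in one run.

At $\Gamma=\log K$, equation \eqref{eq:minimax} concerns regret to the best expert.
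For every learner, every $v<\Lambda_{1/K}(\log K)$ and every $B$, some sequence in $[0,1]^K$ makes that regret exceed $v\sqrt{Z_T}+B$.
In contrast, if a bound $2V_T\le Z$ is known in advance, a fixed temperature achieves $\sqrt{2Z\log K}$ \cite{B26,B26game}.
By Proposition~\ref{prop:size}, the ratio of the two coefficients tends to $\sqrt2$.

\subsection{Consequences for simultaneous bounds}

\begin{corollary}[Dimension-free profiles]\label{cor:dimfree}
Let $f:[0,\infty)\to[0,\infty)$.
Then $f\circ I$ is attainable under the uniform prior for every $K$ if and only if there is $a>0$ with $f(s)\ge a+s/a$ for all $s\ge0$.
\end{corollary}

\begin{corollary}[Price of a square-root dependence]\label{cor:price}
Let $\pi$ be uniform, and let $P_K$ be the infimum of all $P$ for which $P\sqrt{1+I}$ is attainable on $\Delta([K])$.
With $L=\log K$,
\[
\Bigl(\frac L{\sqrt{1+L}+1+1/L}\Bigr)^{1/2}\le P_K\le L^{1/4}+L^{-1/4},
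\qquad\text{so}\qquad
P_K=(1+o(1))(\log K)^{1/4}.
\]
Suppose we ask only that the regret to the $j$th best expert be at most $P\sqrt{(1+\log(K/j))Z_T}+B$, for all $j$, all $T$ and all sequences in $[0,1]^K$, with $B$ depending arbitrarily on $K$.
The infimum of such $P$ is still $\Theta((\log K)^{1/4})$.
\end{corollary}

\section{Related work}\label{sec:related}

Table~\ref{tab:compare} lists the nearest results for clocks computed under the played weights.

\begin{table}[ht]
\centering\small
\caption{Coefficients of $\sqrt{Z_T}$ under the uniform prior.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Comparators & Earlier work & This paper\\
\midrule
Best expert & at most $2\sqrt{\log K}$ \cite{AdaHedge} & exactly $\Lambda_{1/K}(\log K)<2\sqrt{\log K}$\\
Budget $\Gamma$ & at most $2\sqrt\Gamma$ \cite{B26} & exactly $\Lambda_{1/K}(\Gamma)<2\sqrt\Gamma$\\
All complexities at once & square-root dependence fails \cite{MZ21} & exact frontier, from the curves $\phi_a$\\
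\bottomrule
\end{tabular}
\end{table}

\subsection{Second-order constants and anytime guarantees}

Bounds in the played variance go back to \cite{CMS07}, with leading constant $4$.
This was reduced to about $2.63$ in \cite{G11} and to $2$ in \cite{AdaHedge}.
The cumulant clock \eqref{eq:Q} is developed in \cite{B26,B26game}.
The lower half of the two-sided envelope in \cite{B26} concerns one term of the decomposition under one schedule, so it does not restrict other learners.

When time is counted in rounds, exact constants have been found for small numbers of experts.
Examples are two experts in the anytime setting \cite{HLPR} and five with a known horizon \cite{CD26}.
For that clock, the authors of \cite{HLPR} conjectured that the anytime and fixed-horizon constants agree as $K\to\infty$.
Our lower bound does not bear on that statement, but it shows that its analogue in intrinsic time is false.

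\subsection{Comparator trade-offs and the scaling-time question}

The tension between regret to the average and regret to the best expert was identified in \cite{EKMW}.
Exact trade-offs for two experts, with time counted in rounds, appear in \cite{K13,AP13}.

Marinov and Zimmert \cite{MZ21} answered the question of \cite{F16} negatively.
They did so through a contextual-bandit frontier which, up to logarithmic factors, already has the shape $a+s/a$.
Freund et al.\ \cite{FHPQW} note that this construction does not cover clocks beyond $\log K$, and they report an unpublished direct impossibility proof by Luo.
The impossibility is due to those authors.
What we add is the exact frontier, for every $K$ and with any additive constant allowed.

Square-root dependence on comparator complexity becomes possible with other clocks, at the cost of logarithmic or burn-in terms.
Squint uses the comparator's own second moments \cite{KvE15}, while \cite{FHPQW,L26} weight the experts by the curvature of a potential.
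Those guarantees are not comparable with ours.

\subsection{Origins of the techniques}

The ratio rule is a potential-based strategy in the sense of \cite{Bl56,CL06}, with a gauge as its potential.
Letting the regret vector set its own scale is an idea from NormalHedge \cite{CFH09}.
Telescoping a square so that the Bernstein correction stays additive is taken from \cite{AdaHedge}.
Distributions with one large atom are known to maximize the variance of the surprisal \cite{RW15}, and related moment problems at fixed entropy are studied in \cite{S17}.
Lemma~\ref{lem:varent} is a statement of the same kind for a general prior, and we include a proof.
Touching a value function by a smooth test function, as in Theorem~\ref{thm:curv}, is the standard device of viscosity solutions; see \cite{DK20} for its use with experts.

\section{Discussion}

The bound \eqref{eq:old} can be improved for every finite set of experts, and Theorem~\ref{thm:frontier} says by exactly how much.
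By \eqref{eq:Lambda} the relative saving vanishes as $K\to\infty$, so $2\sqrt\Gamma$ is the best coefficient that does not depend on $K$.
For two experts, a coarse numerical integration of \eqref{eq:ode} gives about $1.49$, against $2\sqrt{\log2}\approx1.67$.
No proof relies on that figure.

The results have three limits.
First, only the leading coefficient is optimized.
On unit-range losses the additive term in \eqref{eq:upper-opt} has the same order as that of \eqref{eq:old} when $\Gamma=L$, and a larger order when $\Gamma\ll L$, so the older bound can be smaller on short runs.
Second, the lower bounds let the clock grow with $K$ fixed.
They do not exclude bounds that carry an extra factor such as $\sqrt{\log\log Z_T}$.
Third, for a nonuniform prior we prove only that $\Lambda_\alpha(\Gamma)$ is attainable.
Theorem~\ref{thm:char} still applies there, but we do not solve the resulting variational problem.

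\appendix
\section{Proofs}\label{app:proofs}

The arguments follow the order of the main text.
They use three elementary facts.

\emph{A scalar inequality.}
For $\tau\ge0$, the function $\tau-2+(\tau+2)e^{-\tau}$ vanishes at zero and has derivative $1-(1+\tau)e^{-\tau}\ge0$.
Its nonnegativity can be written in two ways:
\begin{equation}\label{eq:scalar}
(\tau+2)(1-e^{-\tau})\le2\tau,
\qquad
\tau-1+e^{-\tau}\ge\frac{\tau^2}{2+\tau}.
\end{equation}

\emph{Cumulant bounds.}
Let $r$ have mean zero, variance $\sigma^2$ and range at most $b$, and let $\psi(\lambda):=\log\E e^{\lambda r}$.
As in \cite{B26}, the bound $|\psi'''|\le b\psi''$ gives $\sigma^2e^{-\lambda b}\le\psi''(\lambda)\le\sigma^2e^{\lambda b}$ for $\lambda\ge0$.
Integrate twice, and use \eqref{eq:scalar} and $e^\tau-1-\tau\le\tau^2/(2-2\tau/3)$ for $0\le\tau<3$.
For $\lambda>0$ this yields
\begin{equation}\label{eq:cgf}
\frac{\sigma^2}{1+\lambda b/2}\le\frac{2\psi(\lambda)}{\lambda^2}\le\frac{\sigma^2}{1-\lambda b/3},
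\end{equation}
where the upper bound requires $\lambda b<3$.
Also $\psi''\le b^2/4$, so $z_t\le1/4$ for losses in $[0,1]^K$.

\emph{Convex functions of one variable.}
A finite convex function on an open interval has a second-order Taylor expansion almost everywhere.
Its derivative, like any nondecreasing function, increases over an interval by at least the integral of its almost-everywhere derivative.

\subsection{Proofs for Section~\ref{sec:core} (core identities)}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
We have $N_tH(p_{t+1})=R_t(p_{t+1})=R_{t-1}(p_{t+1})+\ip{p_t-p_{t+1}}{c_t}$.
Substituting $R_{t-1}=N_{t-1}H-G_{t-1}$ gives \eqref{eq:balance}.

For \eqref{eq:gap}, take $\rho_0=p_t$ and $\rho_1=\rho$.
Write $N=N_{t-1}$, $G=G_{t-1}$ and $M=\max\{H(\rho_0),H(\rho_1)\}$.
By \eqref{eq:adm}, $G-(N/M)I$ is convex on the segment.
Since $G(\rho_0)=0$ and $G(\rho_u)\ge0$,
\begin{align*}
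uG(\rho_1)&\ge\frac NM\bigl[(1-u)I(\rho_0)+uI(\rho_1)-I(\rho_u)\bigr]\\
&=\frac NM\bigl[(1-u)\KL(\rho_0\|\rho_u)+u\KL(\rho_1\|\rho_u)\bigr].
\end{align*}
Drop the first relative entropy, divide by $u$, and let $u\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Write $p=p_t$, $q=p_{t+1}$, $N=N_{t-1}$, $M=M_t$, $D=\KL(q\|p)$ and $r=\ip p{c_t}\one-c_t$.
Then $\ip{p-q}{c_t}=\ip qr\le b\,\TV(p,q)$, and (i) follows from \eqref{eq:balance}.
If $N>0$, Theorem~\ref{thm:balance} shows that $D<\infty$ and
\begin{equation}\label{eq:step}
0\le H(q)\,d_t\le\ip qr-\frac NMD.
\end{equation}
Pinsker's inequality gives $ND/M\le b\sqrt{D/2}$, which is (ii).

Now let $N>\Hmax b$.
The Gibbs variational inequality and \eqref{eq:cgf} bound the right side of \eqref{eq:step} by
\[
\frac NM\log\E_{i\sim p}e^{Mr(i)/N}\le\frac{M\sigma_t^2}{2(N-\Hmax b/3)}.
\]
Since $\eta_t\le\Hmax/N$, the lower bound in \eqref{eq:cgf} gives $z_t\ge\sigma_t^2(1-\Hmax b/(2N))$ for both clocks.
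Finally $(N-\Hmax b/3)(1-\Hmax b/(2N))\ge N-\Hmax b$, and (iii) follows.
\end{proof}

These estimates are summed as follows.

\begin{lemma}[Summation]\label{lem:sum}
Let $N_0=0$ and $n\ge0$.
If $0\le d_t\le\bar d$ and $2d_t(N_{t-1}-n)_+\le y_t$ for all $t\le T$, then $N_T\le(\sum_{t\le T}y_t)^{1/2}+n+\bar d$.
\end{lemma}

\begin{proof}
The function $\Phi(N):=(N-n-\bar d)_+^2$ is convex with $\Phi(0)=0$.
Hence
\[
\Phi(N_t)-\Phi(N_{t-1})\le\Phi'(N_t)\,d_t\le2d_t(N_{t-1}-n)_+\le y_t.
\]
Sum over $t$ and take square roots.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sched} (schedules and intrinsic time)}

\begin{proof}[Proof of Lemma~\ref{lem:varent}]
Write $\ell_i:=\log(\rho(i)/\pi(i))$ on the support of $\rho$.
Fix $s\in(0,L)$, and let $\rho$ maximize the continuous function $\sum_i\rho(i)\ell_i^2$ on the compact set $\{I=s\}$.
It then maximizes the variance on that set.
If $\ell$ is constant on the support, the maximal variance is zero and there is nothing to prove.
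Otherwise choose $i_1,i_2$ in the support with $\ell_{i_1}\ne\ell_{i_2}$.
The Jacobian of the constraints $(\sum_i\rho(i),I(\rho))$ in these two coordinates is nonsingular.

The maximizer has full support.
Indeed, giving mass $\epsilon$ to an unused expert $j$ changes the constraints by $O(\epsilon\log(1/\epsilon))$.
By the inverse function theorem, they can be restored by changes of that order in coordinates $i_1,i_2$.
The objective then rises by $\epsilon\log^2(\epsilon/\pi(j))-O(\epsilon\log(1/\epsilon))$, which is positive for small $\epsilon$.

Lagrange's conditions now read $\ell_i^2+2\ell_i=\lambda_1+\lambda_2(\ell_i+1)$ for all $i$, so $\ell$ takes exactly two values.
Let $\beta\ge\alpha$ and $x\in(\beta,1)$ be the masses that $\pi$ and $\rho$ give to the set where $\ell$ is larger.
Then $\kl(x\|\beta)=s$, and the variance is
\[
v=x(1-x)\theta^2,
\qquad
\theta:=X-Y>0,
\qquad
X:=\log\frac x{1-x},
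\qquad
Y:=\log\frac\beta{1-\beta}.
\]
Decrease $\beta$ continuously to $\alpha$, keeping $\kl(x\|\beta)=s$ and $x\in(\beta,1)$.
This is possible because $s<\log(1/\beta)$ throughout.
Along this curve $\theta x(1-x)\,dX=(x-\beta)\,dY$.
With $w:=1-e^{-\theta}$ we have $x-\beta=x(1-x)w/(1-xw)$, so $dX/dY=w/(\theta(1-xw))$.
Therefore
\[
\frac{d\log v}{dY}=(1-2x)\frac{dX}{dY}+\frac2\theta\Bigl(\frac{dX}{dY}-1\Bigr)
=\frac{(\theta+2)w-2\theta}{\theta^2(1-xw)}\le0
\]
by \eqref{eq:scalar}.
So $v$ is at most its value at $\beta=\alpha$.
There $\theta=k'(x)$ and $x(1-x)=1/k''(x)$, so that value is $\nu(s)$.

For the second claim, $\ell^2\le(L+2)(\ell-1+e^{-\ell})$ for every real $\ell\le L$.
This follows from \eqref{eq:scalar} if $\ell\ge0$, and from $e^{-\ell}\ge1-\ell+\ell^2/2$ if $\ell\le0$.
Average under $\rho$, using $\ell_i\le L$ and $\E_{i\sim\rho}e^{-\ell_i}\le1$.
\end{proof}

We will use the lemma through the Cauchy--Schwarz bound
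\begin{equation}\label{eq:cs}
\Bigl(\frac d{du}I(\rho_u)\Bigr)^2
=\Bigl(\sum_{i:\rho_u(i)>0}(\rho_1(i)-\rho_0(i))\log\frac{\rho_u(i)}{\pi(i)}\Bigr)^2
\le F_u\,\Var_{i\sim\rho_u}\Bigl(\log\frac{\rho_u(i)}{\pi(i)}\Bigr).
\end{equation}
The logarithm may be centered here because the entries of $\rho_1-\rho_0$ sum to zero.

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Drop the subscript $a$.
The equation is $h''=k''/h$, and $k(\alpha)=k'(\alpha)=0$.
As long as the solution exists, $0\le h'\le k'/a$ and $a\le h\le a+k/a$.
It therefore exists on $[\alpha,1)$, is increasing, and has a finite limit at $1$.

For $x\in(\alpha,1)$,
\[
\phi'(k(x))=\frac{h'(x)}{k'(x)}=\frac{\int_\alpha^xk''/h}{\int_\alpha^xk''}\in\Bigl[\frac1{h(x)},\frac1a\Bigr].
\]
Hence $\phi$ is $C^1$ on $[0,L)$ with $\phi'(0)=1/a$, and $C^2$ on $(0,L)$.
Differentiating $h=\phi\circ k$ twice gives $\phi'+\nu\phi''=1/\phi$.
Since $\phi'\ge1/\phi$, we get $\phi''\le0$.

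Fix a segment and let $j(u):=I(\rho_u)$.
By strict convexity, $j<L$ on $(0,1)$ and $j$ vanishes at most once.
So $u\mapsto H(\rho_u)$ is continuous on $[0,1]$, is $C^1$ on $(0,1)$, and is $C^2$ there except at one point at most.
Away from that point, \eqref{eq:cs}, Lemma~\ref{lem:varent} and $\phi''\le0$ give
\[
\frac{d^2}{du^2}H(\rho_u)=\phi'(j)F_u+\phi''(j)(j')^2
\ge F_u\bigl(\phi'(j)+\nu(j)\phi''(j)\bigr)=\frac{F_u}{H(\rho_u)}.
\]
Thus $H$ is convex, so $H(\rho_u)\le\max\{H(\rho_0),H(\rho_1)\}$.
The same display then gives \eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $x:=k^{-1}(s)$ and $W(y):=(x-y)/(y(1-y))$.
Taylor's formula, with monotone convergence if $x=1$, gives
\begin{equation}\label{eq:int}
s=\int_\alpha^xW(y)\,dy,
\qquad
A-a=\int_\alpha^x\frac{W(y)}{h_a(y)}\,dy.
\end{equation}
Since $a<h_a\le A$ on $(\alpha,x]$, we get $s/A\le A-a<s/a$.
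This proves $a(A-a)<s<A^2$.

By convexity, $h_a(y)\le a+(A-a)\frac{y-\alpha}{x-\alpha}\le a+(A-a)y/x$.
Using also $yW(y)\le x$,
\[
s-a(A-a)=\int_\alpha^xW(y)\Bigl(1-\frac a{h_a(y)}\Bigr)dy
\le x\int_0^x\frac{(A-a)\,dy}{ax+(A-a)y}=x\log\frac Aa.
\]
Both $W$ and $1/h_a$ are nonincreasing, so Chebyshev's integral inequality gives
\[
A-a\ge\frac s{x-\alpha}\int_\alpha^x\frac{dy}{h_a(y)}
\ge s\int_0^1\frac{du}{a+(A-a)u}=\frac{s\log(A/a)}{A-a}.
\]
This completes \eqref{eq:size}.

Now take $s=\Gamma$.
The map $a\mapsto\phi_a(\Gamma)$ is continuous, by continuous dependence on initial data and dominated convergence in \eqref{eq:int}.
It diverges as $a\to\infty$ because $A>a$, and as $a\downarrow0$ because $A^2\ge\Gamma\log(\sqrt\Gamma/a)$.
So the minimum $\Lambda$ is attained, and the choice $a=\sqrt\Gamma$ shows $\Lambda<2\sqrt\Gamma$.
At a minimizer, $\log(\Lambda/a)\le\Lambda^2/\Gamma<4$, and therefore $\Lambda^2\ge4a(\Lambda-a)\ge4\Gamma-16k^{-1}(\Gamma)$.
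Binary entropy is at most $\log2$, so $k(x)\ge xL-\log2$.
That is,
\begin{equation}\label{eq:kinv}
k^{-1}(s)\le(s+\log2)/L,
\end{equation}
and \eqref{eq:Lambda} follows.

Finally let $\Gamma=L\to\infty$, and put $\tau:=a/\Lambda$ at a minimizer.
By \eqref{eq:size}, $\Lambda^2\tau(1-\tau)\ge L+\log\tau\ge L-4$.
Since $\Lambda^2<4L$, this forces $\tau\to1/2$.
Hence $\Lambda^2\ge4(L+\log\tau)=4(L-\log2)-o(1)$.

For the reverse inequality take $a=\sqrt L$.
Convexity gives $k(x)\le xL$, so $h_a(x)\le a(1+x)$.
Inserting this in \eqref{eq:int},
\[
h_a(x)\ge a+\frac1a\int_\alpha^x\frac{x-y}y\,dy\ge a(1+x)-\frac xa\log\frac ex.
\]
As $h_a\ge a$, it follows that $\frac1{h_a(x)}\le\frac1{a(1+x)}+\frac x{a^3}\log\frac ex$.
Therefore
\[
\phi_a(L)=a+\int_\alpha^1\frac{dx}{x\,h_a(x)}
\le a+\frac1a\log\frac{1+\alpha}{2\alpha}+\frac2{a^3}
=2\sqrt L-\frac{\log2-o(1)}{\sqrt L}.
\]
Squaring finishes the proof.
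\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\Hmin=a$ and $\Hmax=\phi_a(\Gamma)$.
Write $N=N_{t-1}$ and $C=\sum_{s<t}c_s$.

\emph{Form of the weights.}
If $N=0$, the affine function $R_{t-1}$ is maximized over $\cB_\Gamma$ at the relatively interior point $\pi$.
So $C$ is a constant vector, and \eqref{eq:ret} returns $\pi$.
If $N>0$, then \eqref{eq:gap} at $\rho=\pi$ shows that $p_t$ has full support.
It minimizes $N\phi_a(I(\rho))+\ip\rho C$ subject to $I(\rho)\le\Gamma$, and $\pi$ is strictly feasible.
The Karush--Kuhn--Tucker conditions give $\mu\ge0$ such that
\[
\bigl(N\phi_a'(I(p_t))+\mu\bigr)\log\frac{p_t(i)}{\pi(i)}+C(i)
\]
does not depend on $i$.
This is \eqref{eq:ret} with $\eta_t=(N\phi_a'(I(p_t))+\mu)^{-1}$.
Since $\phi_a'\ge1/\phi_a$, we have $\eta_t\le\Hmax/N$.

\emph{Stability of $H$.}
Let $b=b_T$ and $\lambda:=\sqrt{\Gamma(L+2)}/a$.
We claim that for $t\le T$ with $N>0$,
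\begin{equation}\label{eq:stable}
H(p_{t+1})/M_t\ge1-\lambda b/N.
\end{equation}
We may assume $I(p_{t+1})<I(p_t)$, since otherwise the left side is one.
Take $\rho_0=p_t$, $\rho_1=p_{t+1}$ and $j(u):=I(\rho_u)\le\Gamma$.
By \eqref{eq:cs} and the second claim of Lemma~\ref{lem:varent}, $|j'(u)|\le a\lambda\sqrt{F_u}$.
Convexity gives $\int_0^1j\le(j(0)+j(1))/2$, and Taylor's formula gives $\int_0^1(1-u)F_u\,du=\KL(p_{t+1}\|p_t)$.
Therefore
\begin{align*}
j(0)-j(1)&\le2j(0)-2\int_0^1j(u)\,du=-2\int_0^1(1-u)j'(u)\,du\\
&\le a\lambda\sqrt{2\KL(p_{t+1}\|p_t)}\le\frac{a\lambda M_tb}N,
\end{align*}
by Cauchy--Schwarz and Corollary~\ref{cor:growth}(ii).
Since $\phi_a'\le1/a$, we get $M_t-H(p_{t+1})\le\lambda M_tb/N$, which is \eqref{eq:stable}.

\emph{Summation.}
Let $n:=(\Hmax+\lambda)b$.
If $N>n$, then \eqref{eq:stable} and Corollary~\ref{cor:growth}(iii) give
\[
2d_t(N-n)\le2d_t(N-\Hmax b)(1-\lambda b/N)\le z_t.
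\]
Lemma~\ref{lem:sum} with $\bar d=b/a$ yields $N_T\le\sqrt{Z_T}+\kappa b$ for both clocks.
Now $R_T(\rho)\le H(\rho)N_T$ is \eqref{eq:upper}.
The bound \eqref{eq:upper-opt} follows from $\Lambda_\alpha(\Gamma)^2<4\Gamma$ and $\Lambda_\alpha(\Gamma)/a\le e^4$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower} (comparators and lower bounds)}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Suppose \eqref{eq:curv-ae} fails at some $u_0\in(0,1)$ where $u\mapsto g(\rho_u)$ has a second-order expansion.

\emph{Step 1: local coordinates.}
Let $q_y:=\rho_{u_0}+yv$, where $v$ is a positive multiple of $\rho_1-\rho_0$.
Let $\xi(i):=v(i)/q_0(i)$ on the support of $q_0$, and $\xi(i):=0$ elsewhere; $v$ vanishes off that support.
Scale $v$ so that $\xi$ has range at most one.
With $F:=\Var_{q_0}(\xi)\in(0,1/4]$ we have $\ip{q_y}\xi=yF$.
Write $g(y)$ for $g(q_y)$.
Both sides of \eqref{eq:curv-ae} are quadratic in the direction, so our assumption reads $g(0)g''(0)<F$.

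\emph{Step 2: padding.}
To cover the possibility $g(0)=0$, we attach a pad $m\ge0$ to each history and set
\[
\tilde R(y):=R_T(q_y)+m,
\qquad
\tilde Z:=Z_T+m^2.
\]
The learner never sees the pad.
If $g(0)>0$, allow only $m=0$ and let $\tilde g:=g$.
If $g(0)=0$, allow every $m\ge0$ and let $\tilde g:=\sqrt{1+g^2}$.
In the second case $g\ge0$ implies $g(y)=O(y^2)$, so $\tilde g(y)=1+O(y^4)$.
In both cases $\tilde g(0)>0$, $\tilde g''(0)\ge0$ and $\tilde g(0)\tilde g''(0)<F$.
We need two properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Let $J$ be a compact interval on which $q_y$ stays in the open segment.
For each $\zeta>0$ there is $B$ with $\tilde R(y)\le(\tilde g(y)+\zeta)\sqrt{\tilde Z}+B$ for all $y\in J$ and all padded histories.
\item For all $\mu\in(0,1)$ and $n>0$, some padded history has $\tilde R(0)/\tilde g(0)\ge\max\{n,\mu\sqrt{\tilde Z}\}$.
\end{enumerate}
For (a), choose a finite grid in $J$ on which the piecewise-linear interpolant of $g$ is at most $g+\zeta/2$.
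Apply \eqref{eq:profile} with coefficient $g+\zeta/2$ at the grid points, and interpolate.
This gives $R_T(q_y)\le(g(y)+\zeta)\sqrt{Z_T}+B$ on $J$.
When $g(0)=0$, finish with $g\sqrt{Z_T}+m\le\tilde g\sqrt{\tilde Z}$.
For (b), if $g(0)>0$, then $R_T(q_0)-\mu g(0)\sqrt{Z_T}$ is unbounded above by \eqref{eq:profile}.
If $g(0)=0$, take the empty history with $m=n$.

\emph{Step 3: a test function.}
Choose $\omega>\tilde g''(0)$ and $\gamma>0$ with $(1+\gamma)^2\omega\tilde g(0)<F$, and let
\[
w(y):=\tilde g(0)+\tilde g'(0)y+\tfrac12\omega y^2.
\]
Choose $\delta>0$ so small that $J:=[-2\delta,2\delta]$ is allowed in (a) and
\begin{gather}
w>\tilde g>0\ \text{ on }J\setminus\{0\},
\qquad
(1+\gamma)^2\omega w\le F\ \text{ on }J,\label{eq:test}\\
\Var_p(\xi)\le\sqrt{1+\gamma}\,F
\quad\text{whenever }\TV(p,q_y)\le\delta\text{ for some }y\in J.\label{eq:near}
\end{gather}
Choose $\theta_0\in(0,1]$ with $1-2\theta_0/(3F)\ge(1+\gamma)^{-1/2}$.
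For a padded history let $N:=\max_{y\in J}\tilde R(y)/w(y)$.

The maximum of $\tilde g/w$ over $\delta\le|y|\le2\delta$ is less than one.
By (a), there are $\mu_1\in(0,1)$ and $B_1$ with $\tilde R(y)/w(y)\le\mu_1\sqrt{\tilde Z}+B_1$ for all such $y$.
Fix $\mu\in(\mu_1,1)$, and then $n>0$ so large that
\[
(1-\mu_1/\mu)\,n>B_1,
\qquad
2n\delta\ge(1+\gamma)\max_Jw,
\qquad
F\le n\omega\delta.
\]
Call a padded history \emph{tight} if $N\ge\max\{n,\mu\sqrt{\tilde Z}\}$.
By (b), one exists.
At a tight history $\mu_1\sqrt{\tilde Z}+B_1<N$, so $N$ is attained at some $x$ with $|x|<\delta$.
The quadratic $Nw-\tilde R$ is nonnegative on $J$ and vanishes at this interior point.
Hence
\begin{equation}\label{eq:tangent}
\tilde R(y)=Nw(y)-\tfrac12N\omega(y-x)^2.
\end{equation}

\emph{Step 4: one round.}
Let the learner announce $(p,\eta)$ at a tight history.
We exhibit a loss in $[0,1]^K$ whose clock increment $z$ and new ratio $N'$ satisfy
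\begin{equation}\label{eq:gain}
N'^2-N^2\ge\max\{(1+\gamma)z,\ \theta_0^2F\}.
\end{equation}

If $\TV(p,q_x)>\delta$, use the loss $c(i)=\one\{p(i)>q_x(i)\}$.
It raises $\tilde R(x)$ by more than $\delta$, so $N'^2-N^2\ge2N\delta/w(x)\ge1+\gamma$.
Since $z$ and $F$ are at most $1/4$, this gives \eqref{eq:gain}.

If $\TV(p,q_x)\le\delta$, let $\theta:=1$ when $\eta\ge2/F$, and $\theta:=\theta_0$ otherwise.
Let $r:=\pm\theta(\xi-\ip p\xi\one)$, with the sign chosen so that $\ip{q_x}r\ge0$.
Some translate of $-r$ lies in $[0,1]^K$, and that loss adds $\ip{q_y}r$ to each $\tilde R(y)$.
We claim $z\le(1+\gamma)\theta^2F$.
For the variance clock this follows from \eqref{eq:near}.
For the cumulant clock with $\eta<2/F$, it follows from \eqref{eq:cgf}, \eqref{eq:near} and the choice of $\theta_0$.
For the cumulant clock with $\eta\ge2/F$, the bound $r\le1$ gives $z\le2/\eta\le F$.

Take $y:=x\pm\theta F/(N\omega)\in J$, with the same sign.
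Then $\ip{q_y}r=\ip{q_x}r+\theta^2F^2/(N\omega)$, so by \eqref{eq:tangent}
\[
\tilde R(y)+\ip{q_y}r\ge Nw(y)+\frac{\theta^2F^2}{2N\omega}.
\]
With \eqref{eq:test}, this yields
\[
N'^2-N^2\ge2N(N'-N)\ge\frac{\theta^2F^2}{\omega w(y)}\ge(1+\gamma)^2\theta^2F,
\]
and \eqref{eq:gain} follows.

\emph{Step 5: iteration.}
In both cases $N'\ge N$ and $N'^2\ge\mu^2\tilde Z+z\ge\mu^2(\tilde Z+z)$, so the new history is tight.
Repeat Step 4 indefinitely, starting from a tight history with clock $\tilde Z_0$.
By \eqref{eq:gain}, $N\to\infty$ and $N^2\ge(1+\gamma)(\tilde Z-\tilde Z_0)$.
On the other hand, (a) and $w\ge\tilde g$ give $B_2$ with $N\le(1+\gamma)^{1/4}\sqrt{\tilde Z}+B_2$ at every padded history.
Together these imply
\[
N\le(1+\gamma)^{-1/4}N+(1+\gamma)^{1/4}\sqrt{\tilde Z_0}+B_2,
\]
so $N$ is bounded.
This contradiction proves \eqref{eq:curv-ae}.

\emph{Positivity.}
By convexity, $\lim_{u\downarrow0}g(\rho_u)$ exists and is at most $g(\rho_0)$.
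Suppose it is zero.
Then $g(\rho_u)$ is nondecreasing on $(0,1)$ and at most $u\,g(\rho_1)$.
Since $F_u\ge\|\rho_1-\rho_0\|_2^2$, inequality \eqref{eq:curv-ae} bounds the second derivative below by a positive multiple of $1/u$.
This is not integrable at zero, yet the first derivative is bounded on $(0,1/2]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let $H$ be admissible, run its ratio rule on losses in $[0,1]^K$, and fix $\zeta\in(0,1)$.
By Corollary~\ref{cor:growth}(ii), Pinsker's inequality and uniform continuity of $\log H$, there is $n\ge\Hmax$ such that $N_{t-1}>n$ implies $H(p_{t+1})/M_t\ge1-\zeta$.
Corollary~\ref{cor:growth}(i),(iii) and Lemma~\ref{lem:sum} give
\[
N_T\le\sqrt{Z_T/(1-\zeta)}+n+1/\Hmin.
\]
Thus $g\le H/\sqrt{1-\zeta}$ for every $\zeta$, and so $g\le H$.

Conversely, suppose a learner has $g\le f$, and let $H$ be the closure of the finite convex function $g$.
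Then $H$ is convex, $0\le H\le g$, and $H=g$ on the relative interior of the simplex \cite[Theorem~7.4]{R70}.
A closed convex function that is finite on a polytope is continuous on it \cite[Theorem~10.2]{R70}, so $H$ is continuous.
It is positive by the last assertion of Theorem~\ref{thm:curv}, applied with $\rho_1$ in the relative interior.

If both $\rho_0$ and $\rho_1$ are in the relative interior, then $M:=\max\{H(\rho_0),H(\rho_1)\}\ge H(\rho_u)$.
So \eqref{eq:curv-ae} gives $M\frac{d^2}{du^2}H(\rho_u)\ge F_u$ almost everywhere.
The derivative of $MH(\rho_u)$ therefore increases at least as much as that of $I(\rho_u)$ over every subinterval, which is \eqref{eq:adm}.
Continuity of $H$ and $I$ extends \eqref{eq:adm} to all segments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Theorem~\ref{thm:curv} with $\rho_0=\pi$ gives $a>0$.
Let $\rho^i_x$ put mass $x$ on expert $i$ and spread the rest evenly, for $\alpha=1/K\le x\le x_\Gamma:=k^{-1}(\Gamma)$.
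Then $I(\rho^i_x)=k(x)$, and the average of $\rho^i_x$ over $i$ is $\pi$.
Define
\[
\bar g(x):=\frac1K\sum_{i=1}^Kg(\rho^i_x).
\]
By convexity of $g$, the function $\bar g$ is convex and $\bar g(x)\ge g(\pi)=\bar g(\alpha)$.
So $\bar g$ is nondecreasing and continuous at $\alpha$.
Theorem~\ref{thm:curv} on each of the $K$ segments, followed by Cauchy--Schwarz, gives $\bar g\,\bar g''\ge k''$ almost everywhere.
It suffices to show $\bar g\ge h_a$.

Pass to the odds $o=x/(1-x)$, and let $o_0$ and $o_\Gamma\le\infty$ correspond to $\alpha$ and $x_\Gamma$.
For a function $\chi$ of $x$, write $\hat\chi(o):=(1+o)\,\chi(o/(1+o))$.
This perspective transform preserves convexity, and
\[
\hat\chi'=\chi+\frac{\chi'}{1+o},
\qquad
\hat\chi\,\hat\chi''=\frac{\chi\chi''}{(1+o)^2}.
\]
Since $k''=(1+o)^2/o$, the function $Y:=\hat h_a$ satisfies $YY''=1/o$ and $Y'(o_0)=a$.
Fix $\epsilon>0$, and let $E$ be the transform of $\bar g$ plus $\epsilon(o-o_0)$.
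Then $E$ is convex, $EE''\ge1/o$ almost everywhere, $E(o_0)=Y(o_0)$, and $E'(o_0+)>a$.
In particular $E>Y$ immediately to the right of $o_0$.

Suppose the two functions meet again in $(o_0,o_\Gamma)$, first at $o_1$.
Then $0<E'(o_1-)\le Y'(o_1)$.
The function $E'^2$ is nondecreasing, with derivative at least $(2/o)(\log E)'$ almost everywhere, while $(Y'^2)'=(2/o)(\log Y)'$.
Hence
\[
E'(o_1-)^2-Y'(o_1)^2
>\int_{o_0}^{o_1}\frac2o\Bigl(\log\frac EY\Bigr)'do
=\int_{o_0}^{o_1}\frac2{o^2}\log\frac EY\,do\ge0,
\]
where the boundary terms vanish because $E=Y$ at both ends.
This is a contradiction.
Letting $\epsilon\downarrow0$ gives $\bar g\ge h_a$ on $[\alpha,x_\Gamma)$.
Monotonicity of $\bar g$ and continuity of $h_a$ extend this to $x_\Gamma$.

So for each $x$, some $i$ has $g(\rho^i_x)\ge\phi_a(k(x))$.
This proves the first claim, the necessity of $f\ge\phi_a$, and the lower bound in \eqref{eq:minimax}.
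Theorem~\ref{thm:upper} gives the reverse directions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dimfree}]
Sufficiency follows from Theorem~\ref{thm:upper}, because $\phi_a(s)\le a+s/a$.
For necessity, Theorem~\ref{thm:frontier} provides for each $K\ge3$ some $a_K\le f(0)$ with $\phi_{a_K}\le f$ on $[0,\log K]$, where $\phi$ is taken at $\alpha=1/K$.
By \eqref{eq:size} at $s=1$, we have $a_K\ge e^{-f(1)^2}$.
So a subsequence converges to some $a\in(0,f(0)]$.
For fixed $s>0$ and large $K$, \eqref{eq:size} and \eqref{eq:kinv} give
\[
a_K\bigl(f(s)-a_K\bigr)\ge s-\frac{s+\log2}{\log K}\cdot\frac{f(s)^2}s.
\]
In the limit, $f(s)\ge a+s/a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Take $a=L^{1/4}$ and $P=L^{1/4}+L^{-1/4}$.
The inequality $a+s/a\le P\sqrt{1+s}$ holds at $s=0$ and $s=L$, and so on $[0,L]$ by concavity.
Theorem~\ref{thm:upper} with $\Gamma=L$ gives $P_K\le P$.
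The regret to the $j$th best expert is at most the regret to the uniform mixture of the best $j$, whose relative entropy is $\log(K/j)$.
So the same $P$ works in the ranked version.

Conversely, let $g\le P\sqrt{1+I}$.
Then $a:=g(\pi)\le P$, and Theorem~\ref{thm:frontier} gives $A:=\phi_a(L)\le P\sqrt{1+L}$.
By \eqref{eq:size},
\[
L\le aA+\log(A/a)\le aA+A^2/L\le P^2\bigl(\sqrt{1+L}+1+1/L\bigr).
\]
In the ranked version, the case $j=1$ gives $g\le P\sqrt{1+L}$ everywhere.
Averaging over $j$, with Jensen's inequality and $K^{-1}\sum_j\log(K/j)\le1$, gives $g(\pi)\le\sqrt2\,P$.
The same computation yields $L\le P^2\bigl(\sqrt{2(1+L)}+1+1/L\bigr)$.
\end{proof}

\end{document}
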